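\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\Rad}{\mathfrak R_n}

\title{A Contraction Principle without Exponential Constants\\
and Oracle Inequalities for Huberized Cox Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log partial likelihood is neither a sum of independent terms nor
Lipschitz, and known deviation bounds for it under misspecification grow
exponentially with the size of the predictor. We give each subject an
$l_1$-penalized offset, with penalty level $\kappa\ge4$, and show that the
resulting convex, Huberized criterion obeys a contraction principle. Take
any law of right-censored data with time-fixed covariates, and perturb a
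predictor bounded by $B$ by a class of functions bounded by $M$, with
Rademacher complexity $\Rad$. With high probability, the increments of the
criterion are within an absolute constant times
$\kappa\{\Rad+M\sqrt{(B+\log n)/n}\}$ of their population values.

For a bounded basis, and under margin and compatibility conditions, the
lasso then satisfies a sparse oracle inequality for the Huberized risk. The
parameter space may be unbounded and the at-risk probability may vanish. The
inequality also holds for the ordinary partial likelihood risk if the
oracle's Cox--Snell residual is sub-exponential, $\kappa$ is logarithmically
large and the $l_1$ error bound is small. Without margin, compatibility or
residual conditions, an explicit time-varying correction of the fit
satisfies a Rademacher oracle inequality with leading constant one for the
ordinary risk, over any bounded class. We show that no time-constant
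predictor has this last property.
\end{abstract}

\noindent{\it AMS subject classification:} 62N02.\\
{\it Keywords:} contraction principle, Cox regression, finite sample, lasso,
misspecification, oracle inequality.

\section{Introduction}

The lasso (Tibshirani, 1996) is well understood when its criterion is an
average of independent and identically distributed (iid) losses that are
Lipschitz in the predictor. The contraction principle (Ledoux and Talagrand,
1991) bounds the random part of such a criterion by the Rademacher complexity
of the linear class. From this, van de Geer (2008) obtained sparse oracle
inequalities that allow misspecification, with a tuning parameter that does
not depend on the size of the predictor. Kong and Nan (2012) sought the same
theory for the model of Cox (1972), whose criterion has neither property.

Let $Z_i=(X_i,Y_i,\Delta_i)$, $i=1,\dots,n$, be iid with law $P$, where $X_i$
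is a covariate, $Y_i$ a follow-up time and $\Delta_i$ a failure indicator.
For a predictor $f$, the negative log partial likelihood and its population
version are
\begin{align*}
l_n(f)&=\frac1n\sum_{i=1}^n\Delta_i\Big[\log\Big\{\frac1n\sum_{j=1}^n
1(Y_j\ge Y_i)e^{f(X_j)}\Big\}-f(X_i)\Big],\\
l(f)&=P\big[\Delta\{\log\mu(Y;f)-f(X)\}\big],\qquad
\mu(t;f)=P\{1(Y\ge t)e^{f(X)}\}.
\end{align*}
Kong and Nan considered predictors $f_\theta=\sum_{k=1}^m\theta_k\psi_k$ with
$\theta$ confined to an $l_1$ ball, and follow-up ending at a time $\tau$ with
$\pi=P(Y\ge\tau)>0$. Their tuning parameter is at least of order
$U_m^2\pi^{-1}\sqrt{\log(2m)/n}$, where $U_m$ bounds $e^{|f_\theta|}$ on the
ball. It tends to zero only if the radius of the ball is at most logarithmic
in $n$. Their deviation bounds are also proved for each fixed $\theta$,
whereas a bound at the estimator requires uniformity. A contraction principle
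would address both points.

Later work has taken other routes. Huang et al.\ (2013) avoid the exponential
factor in the tuning parameter by a martingale argument, which needs an
exactly specified model. Lemler (2012) allows misspecification, but works
with the full likelihood, a dictionary for the baseline hazard and an
empirical divergence. Bradic and Song (2015) and Ghosal, Meng and Li (2026)
assume a nonparametric proportional hazards model. Kong et al.\ (2018) treat
misspecification with the predictor bounded by a constant.

We study the criterion
\begin{equation}\label{huber}
l_n^\kappa(f)=\min_{u\in[0,\infty)^n}
\Big\{l_n(f-u)+\frac\kappa n\sum_{i=1}^nu_i\Big\},
\end{equation}
where $f-u$ gives subject $i$ the score $f(X_i)-u_i$. The offsets keep every
martingale residual at or above $-\kappa$, so we call $l_n^\kappa$ the
Huberized partial likelihood. It is convex, and its lasso is an ordinary Cox
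lasso with $n$ extra sign-constrained dummy covariates. Its population
version $l^\kappa$ is defined in Section 2.

Our main result, Theorem \ref{contraction}, holds for every $P$. If
$\|f^*\|_\infty\le B$ and the functions in $\mathscr H$ are bounded by $M$,
then with high probability
\[
\sup_{h\in\mathscr H}\big|(l_n^\kappa-l^\kappa)(f^*+h)
-(l_n^\kappa-l^\kappa)(f^*)\big|
\le C\kappa\Big\{\Rad(\mathscr H)+M\sqrt{\frac{B+\log n}{n}}\Big\}.
\]
Here $C$ is absolute and $\Rad$ is the Rademacher complexity. Neither $e^B$
nor $\pi$ appears. The proof rests on an identity that writes these
increments exactly as averages of empirical processes of Lipschitz losses.
We also prove the following, for a bounded basis wherever the lasso is
concerned.

\begin{enumerate}
\item Under margin and compatibility conditions, the Huberized lasso satisfies
an oracle inequality of van de Geer's form for $l^\kappa$, and tolerates
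adversarially replaced observations. The inequality holds for $l$ as well if
the oracle's Cox--Snell residual has light tails, $\kappa$ is large enough
and the $l_1$ error bound is small (Theorem \ref{oracle}). It applies to the
ordinary Cox lasso whenever no fitted martingale residual is below $-\kappa$
(Corollary \ref{ordinary}).
\item Without margin, compatibility or residual conditions, a time-varying
correction of the fit competes in the risk $l$, with leading constant one,
against any bounded class. The remainder is governed by the global
Rademacher complexity and is linear in the bound on the class
(Theorem \ref{predict}).
\item No time-constant predictor can do the same, even with one covariate. It
follows that the unmodified partial likelihood has no such contraction
principle with polynomial constants (Theorem \ref{lower}).
\end{enumerate}

Several ingredients are borrowed. Penalized case-specific offsets are a known
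route to Huber-type losses (She and Owen, 2011; Lee, MacEachern and Jung,
2012; Dalalyan and Thompson, 2019), and Luo, Gao and Halabi (2022) used
penalized subject weights in the Cox model. Our identity is a von Mises
expansion, with an influence function related to that of Lin and Wei (1989).
Lemma \ref{fixed} uses the observation of Crandall and Tartar (1980) that
monotone maps commuting with constants are nonexpansive. Maurer and Pontil
(2019) give uniform bounds for general nonlinear statistics, under a weak
interaction condition that we do not use. For logistic regression, the role
of predictors outside the model in removing exponential constants was shown
by Hazan, Koren and Levy (2014) and Foster et al.\ (2018).

Section 2 collects notation, assumptions and cited tools. Section 3 proves
the identity and the contraction principle, and then the three results above
in order.

\section{Assumptions}

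Throughout, $P$ is an arbitrary law on $\mathscr X\times[0,\infty)\times
\{0,1\}$ and $P_n$ is the empirical measure. Ties are allowed. We take
$n\ge3$ and $\kappa\ge4$, and write $c=\kappa+\Delta$. The letter $C$ denotes
absolute constants. Suprema are assumed measurable.

For a law $Q$ of $Z$, put $S_Q(t)=Q(Y\ge t)$ and $F_Q(t)=Q(Y\le t,\Delta=1)$.
Then $Q\{S_Q(Y)\le x\}\le x$, so $-\log S_Q(Y)$ is stochastically dominated by
a standard exponential variable. For a function $v$ of $Z$ that is bounded
above, define
\begin{align*}
\mu(t;v,Q)&=Q\{1(Y\ge t)e^v\},&
\Lambda(t;v,Q)&=\int_{[0,t]}\frac{dF_Q(s)}{\mu(s;v,Q)},\\
r(v,Q)&=e^v\Lambda(Y;v,Q),&
\ell(v;Q)&=Q[\Delta\{\log\mu(Y;v,Q)-v\}].
\end{align*}
Thus $r$ is the Cox--Snell residual and $\Delta-r$ the martingale residual.
Directly from the definitions,
\begin{equation}\label{resid}
Q\,r(v,Q)=Q\Delta,\qquad r(v+h,Q)\le e^{2\|h\|_\infty}r(v,Q).
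\end{equation}
Jensen's inequality at each $t$, followed by Fubini's theorem, gives
\begin{equation}\label{convex}
\ell(v';Q)\ge\ell(v;Q)+Q[\{r(v,Q)-\Delta\}(v'-v)]
\end{equation}
whenever the terms are integrable. For bounded $f$, set
\[
\ell^\kappa(f;Q)=\inf\{\ell(v;Q)+\kappa Q(f-v):\ v\text{ bounded},\ v\le f\}.
\]
Then $l=\ell(\cdot;P)$, $l_n=\ell(\cdot;P_n)$ and
$l_n^\kappa=\ell^\kappa(\cdot;P_n)$. For the last equality, note that by
convexity identical observations may be given equal offsets in
(\ref{huber}). We define $l^\kappa=\ell^\kappa(\cdot;P)$, so that
$l^\kappa\le l$.

The assumptions below are used only for the lasso. Let $\Theta\subseteq
\mathbf R^m$ be convex, $\sigma_k^2=P\psi_k^2>0$ and
$I(\theta)=\sum_k\sigma_k|\theta_k|$. Let $\hat\theta_n$ be any minimizer of
$l_n^\kappa(f_\theta)+\lambda_nI(\theta)$ over $\Theta$.

\smallskip
{\sc Assumption A.} \ $K_m=\max_k\|\psi_k\|_\infty/\sigma_k$ is finite.
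\smallskip

Note that $K_m\ge1$. Let $L$ be one of the risks $l^\kappa$ and $l$. Let
$\bar f$ minimize $L$ over some class containing all $f_\theta$,
$\theta\in\Theta$, and put $\mathcal E(f)=L(f)-L(\bar f)$. Fix an oracle
$\theta^*\in\Theta$ and write
\[
f^*=f_{\theta^*},\qquad B=\|f^*\|_\infty,\qquad
I_1(\theta)=\sum_{k:\,\theta_k^*\ne0}\sigma_k|\theta_k|.
\]
Fix also a seminorm $\|\cdot\|$, numbers $D>0$ and $0<\delta<1$, and an
increasing convex function $G$ with $G(0)=0$ and finite convex conjugate $H$.
Define
\begin{gather*}
\epsilon_n^*=(1+\delta)\mathcal E(f^*)
+2\delta H\Big(\frac{2\lambda_n\sqrt D}{\delta}\Big)+\frac1n,\qquad
M^*=\frac{4\epsilon_n^*}{\lambda_n},\\
\mathscr N=\{\theta\in\Theta:I(\theta-\theta^*)\le M^*\}.
\end{gather*}

{\sc Assumption B.} \ $\mathcal E(f_\theta)\ge G(\|f_\theta-\bar f\|)$ for
$\theta\in\mathscr N$.

\smallskip
{\sc Assumption C.} \ $I_1(\theta-\theta^*)\le\sqrt D\,\|f_\theta-f^*\|$ for
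those $\theta\in\mathscr N$ with
$I(\theta-\theta^*)\le4I_1(\theta-\theta^*)$.
\smallskip

These are local forms of the margin and compatibility conditions of van de
Geer (2008). For $L=l$ we need one more condition, on the residual
$r^*=r(f^*,P)$.

\smallskip
{\sc Condition I.} \ $K_mM^*\le1$, and for some $R\ge1$ one of the following
holds:
\begin{itemize}
\item[(i)] $r^*\le R$ almost surely and $\kappa\ge8R$;
\item[(ii)] $Pe^{r^*/R}\le2$ and $\kappa\ge15R\log\{30Rn(B+2)\}$.
\end{itemize}
Under the assumptions of Kong and Nan, $r^*\le U_m^2\{1+\log(1/\pi)\}$. In a
correctly specified Cox model one may take $R=2$ in (ii), whatever the value
of $B$; see Corollary \ref{ordinary}.

Finally, let $\Rad(\mathscr G)=E\sup_{g\in\mathscr G}|n^{-1}\sum_i
\varepsilon_ig(Z_i)|$, with independent random signs $\varepsilon_i$. We use
three known results.
\begin{itemize}
\item[(T1)] $E\sup_{\mathscr G}|(P_n-P)g|\le2\Rad(\mathscr G)$. A statistic
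that changes by at most $b/n$ when one observation changes exceeds its mean
by more than $b\sqrt{q/(2n)}$ with probability at most $e^{-q}$ (van der
Vaart and Wellner, 1996, Lemma 2.3.1; McDiarmid, 1989).
\item[(T2)] Let $k\le4$, and let $\phi(z,y_1,\dots,y_k)$ vanish at $y=0$ and
be $L_j$-Lipschitz in $y_j$. The functions $\phi(z,g_1(z),\dots,g_k(z))$,
$g_j\in\mathscr G_j$, have Rademacher complexity at most
$C\sum_jL_j\Rad(\mathscr G_j)$. The same holds conditionally on the data
(Maurer, 2016, after rescaling the coordinates).
\item[(T3)] For every probability measure $Q$, the monotone functions from
$\mathbf R$ to $[0,1]$ have $L_2(Q)$ entropy at most $C/x$ at radius $x$
(van der Vaart and Wellner, 1996, Theorem 2.7.5).
\end{itemize}

\section{Main results}

\subsection{An exact iid representation}

We first describe the optimal offsets. Part (iii) below is the reason that no
exponential constant will appear.

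\begin{lem}\label{fixed}
For every law $Q$ and every $f$ with $\|f\|_\infty\le B$, there is a function
$v=v_{f,Q}$ on $\{S_Q(Y)>0\}$ with the following properties.
\begin{itemize}
\item[(i)] $v=\min\{f,\ \log c-\log\Lambda(Y;v,Q)\}$.
\item[(ii)] $\log S_Q(Y)-B\le v\le B$. Moreover
$e^{-B}S_Q(t)^2/2\le\mu(t;v,Q)\le e^B$ and $\Lambda(t;v,Q)\le1/\mu(t;v,Q)$.
\item[(iii)] $|v_{f',Q}-v_{f,Q}|\le\|f'-f\|_\infty$ for every bounded $f'$.
\item[(iv)] $\ell^\kappa(f;Q)=\ell(v;Q)+\kappa Q(f-v)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal T_fv$ be the right side of (i). It is nondecreasing in $f$ and
in $v$, and $\mathcal T_{f+a}(v+a)=\mathcal T_fv+a$ for constants $a$.

Write $S=S_Q$ and $\underline v=\log S(Y)-B$. If $Y'$ is an independent copy
of $Y$, then $Q\{1(Y\ge t)S(Y)\}=\Pr(Y'\ge Y\ge t)\ge S(t)^2/2$. Hence
$\mu(t;\underline v,Q)\ge e^{-B}S(t)^2/2$. Treating a possible atom at $t$
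separately,
\[
\int_{[0,t]}\frac{dF_Q}{S^2}\le\int_{S(t)}^1\frac{dy}{y^2}+\frac1{S(t)}
\le\frac2{S(t)}.
\]
Therefore $r(\underline v,Q)\le4\le c$, which gives
$\mathcal T_f\underline v\ge\underline v$.

Since $\mathcal T_ff\le f$, the iterates $\mathcal T_f^kf$ decrease and stay
above $\underline v$. Let $v$ be their limit. Monotone convergence gives (i).
The bounds $\underline v\le v\le f$ and the monotonicity of $\mu$ in $t$ give
(ii). If $f'\le f+M$, then $\mathcal T_{f'}^kf'\le\mathcal T_f^kf+M$ by
induction, which gives (iii).

By (i), $r(v,Q)\le c$, and $v=f$ wherever this inequality is strict. So
$\{r(v,Q)-c\}(v'-v)\ge0$ for every bounded $v'\le f$. By (\ref{convex}), the
objective defining $\ell^\kappa$ is no smaller at $v'$ than at $v$.
Conversely, the truncations $v\vee(-k)$, $k\ge B$, are admissible. Their
objective values converge to that of $v$ by (ii) and dominated convergence.
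This proves (iv).
\end{proof}

Let $\Psi_c(x)=x$ for $0\le x\le c$ and $\Psi_c(x)=c+c\log(x/c)$ for $x>c$.
This function is increasing and $1$-Lipschitz, and
\begin{equation}\label{psi}
\Psi_c(x)=\min_{u\ge0}\{xe^{-u}+cu\},\qquad
\frac{d}{dw}\Psi_c(e^w)=\min(e^w,c).
\end{equation}
Write $\mu_{f,Q}$ and $\Lambda_{f,Q}$ for $\mu$ and $\Lambda$ evaluated at
$(v_{f,Q},Q)$, and define the loss
\[
\varphi_{f,Q}(Z)=\Delta\{\log\mu_{f,Q}(Y)-f(X)\}
+\Psi_c\{e^{f(X)}\Lambda_{f,Q}(Y)\}.
\]
Its first term has the form of the intermediate loss of Kong and Nan. By
Lemma \ref{fixed}(i), with $v=v_{f,Q}$,
\begin{equation}\label{phi}
\varphi_{f,Q}=\Delta\{\log\mu_{f,Q}(Y)-v\}+\kappa(f-v)+r(v,Q).
\end{equation}

\begin{lem}\label{identity}
Let $Q_0,Q_1$ be laws, $Q_s=(1-s)Q_0+sQ_1$, and let $f,h$ be bounded. Then
\begin{multline*}
\{\ell^\kappa(f+h;Q_1)-\ell^\kappa(f;Q_1)\}
-\{\ell^\kappa(f+h;Q_0)-\ell^\kappa(f;Q_0)\}\\
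=\int_0^1(Q_1-Q_0)(\varphi_{f+h,Q_s}-\varphi_{f,Q_s})\,ds.
\end{multline*}
Moreover $|\varphi_{f+h,Q}-\varphi_{f,Q}|\le3\kappa\|h\|_\infty$ for every
$Q$.
\end{lem}

\begin{proof}
Put $M=\|h\|_\infty$. By Lemma \ref{fixed}(iii), passing from $f$ to $f+h$
multiplies $\mu_{f,Q}$ and $\Lambda_{f,Q}$ by factors in $[e^{-M},e^M]$. By
(\ref{psi}), the loss changes by at most $2M+2(\kappa+1)M\le3\kappa M$.

Let $\Phi(v,s)=\ell(v;Q_s)+\kappa Q_s(f-v)$ and $p(s)=\ell^\kappa(f;Q_s)$.
The functions $\mu_s=\mu(\cdot;v,Q_s)$ and $F_s=F_{Q_s}$ are affine in $s$,
and $\int\log\mu_s\,dF_s$ is the only part of $\Phi$ that is not. Since
$|\mu_1-\mu_0|\le\mu_s/\min(s,1-s)$, the derivative $\partial_s^2\Phi$ is
bounded on compact subintervals of $(0,1)$, uniformly in $v$. On each such
interval the infimum $p$ is thus a concave function plus a quadratic. Hence
$p$ is locally Lipschitz on $(0,1)$.

Let $p$ be differentiable at $s$, and take $v=v_{f,Q_s}$. The laws $Q_{s'}$,
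$0<s'<1$, have bounded densities with respect to one another. Truncating $v$
as in Lemma \ref{fixed} therefore shows that $\Phi(v,\cdot)\ge p$ on $(0,1)$,
with equality at $s$. So the derivatives agree at $s$:
\[
p'(s)=(Q_1-Q_0)[\Delta\{\log\mu_s(Y)-v\}+\kappa(f-v)]
+\int\frac{\mu_1-\mu_0}{\mu_s}\,dF_s .
\]
By Fubini's theorem the last integral is $(Q_1-Q_0)r(v,Q_s)$. Thus
$p'(s)=(Q_1-Q_0)\varphi_{f,Q_s}$ by (\ref{phi}).

It remains to show that $p$ is continuous at $0$ and $1$. We have
$\max\{(1-s)\mu_0,s\mu_1\}\le\mu_s\le e^{\|f\|_\infty}$. For bounded $v$ this
makes $\Phi(v,\cdot)$ continuous on $[0,1]$, so $p$ is upper semicontinuous.
It also gives
\[
p(s)\ge(1-s)p(0)+sp(1)+(1-s)\log(1-s)+s\log s,
\]
so $p$ is lower semicontinuous at both endpoints. Now subtract the formulas
for $f+h$ and $f$, and integrate.
\end{proof}

\subsection{The contraction principle}

The losses in Lemma \ref{identity} depend on the sample only through monotone
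functions of time. The next two lemmas bound the cost of this dependence.

\begin{lem}\label{variation}
Let $\nu,\nu'$ be measures on $[0,\infty)$ with $e^{-M}\nu\le\nu'\le e^M\nu$.
Let $N(t)$ be $\nu[0,t]$ or $\nu[t,\infty)$, and define $N'$ from $\nu'$ in
the same way. On an interval where $\log N$ is finite and varies by at most
$V$, the total variation of $\log(N'/N)$ is at most
$\min\{(e^{2M}-1)V,\ 2V+2M\}$.
\end{lem}

\begin{proof}
The function $\log N'$ is monotone and varies by at most $V+2M$, which gives
the second bound. Suppose that between two points $N$ grows by a factor $1+x$
and $N'$ by a factor $1+x'$. Then $e^{-2M}x\le x'\le e^{2M}x$. By concavity,
\[
e^{-2M}\log(1+x)\le\log(1+x')\le e^{2M}\log(1+x).
\]
Summing over a partition gives the first bound.
\end{proof}

\begin{lem}\label{classes}
Let $V\ge1$.
\begin{itemize}
\item[(a)] The class $\mathscr V(V)$ of functions of $Y$ that are bounded by
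$1$ and have total variation at most $V$ satisfies $\Rad\le C\sqrt{V/n}$.
\item[(b)] Let $f^\circ$ be a fixed function of $Z$ with $|f^\circ|\le V$.
The class $\mathscr U(f^\circ)$ of functions $\min\{e^{f^\circ(Z)}b(Y),1\}$,
with $b\ge0$ nondecreasing, satisfies $\Rad\le C\sqrt{V/n}$.
\end{itemize}
\end{lem}

\begin{proof}
We work conditionally on the data. A member of $\mathscr V(V)$ is a difference
of two monotone functions bounded by $V+1$. By (T3), the class has entropy at
most $CV/x$ at radius $x\le1$. Dudley's entropy bound gives
$Cn^{-1/2}\int_0^1\sqrt{V/x}\,dx$, which proves (a).

For (b), split the sample into the groups $\{k\le f^\circ<k+1\}$, of sizes
$n_k$. At most $2V+2$ are nonempty. On group $k$ the function equals
$\min\{e^{f^\circ-k}b_k(Y),1\}$, where $b_k=\min(e^kb,1)\in\mathscr V(1)$.
This expression is $e$-Lipschitz in $b_k(Y)$. By (a) and (T2), the group
contributes at most $C\sqrt{n_k}/n$. Finally
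$\sum_k\sqrt{n_k}\le\sqrt{(2V+2)n}$.
\end{proof}

We allow contamination in the main result. Let $\tilde P_n$ be the empirical
measure after at most $o$ observations have been replaced by other points of
the sample space, in a way that may depend on the data. For $o=0$ we have
$\tilde P_n=P_n$.

\begin{thm}\label{contraction}
Let $\|f^*\|_\infty\le B$, and let $\|h\|_\infty\le M$ for all
$h\in\mathscr H$. Put $W(f)=\ell^\kappa(f;\tilde P_n)-l^\kappa(f)$. For every
$P$ and $q>0$, with probability at least $1-e^{-q}$,
\[
\sup_{h\in\mathscr H}|W(f^*+h)-W(f^*)|\le C\kappa\Big\{\Rad(\mathscr H)
+M\sqrt{\frac{B+\log n+q}{n}}+\frac{Mo}{n}\Big\}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{identity} with $(Q_0,Q_1)=(P_n,\tilde P_n)$, contamination
changes the left side by at most $6\kappa Mo/n$. So assume $o=0$, and apply
the lemma with $(Q_0,Q_1)=(P,P_n)$. The values $s>1-1/n$ contribute at most
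$6\kappa M/n$ to the integral. Fix $0<s\le1-1/n$ and $h\in\mathscr H$. Write
$\mu^*,\Lambda^*,\varphi^*$ for the functions attached to $(f^*,Q_s)$, and
$\mu,\Lambda,\varphi$ for those attached to $(f^*+h,Q_s)$. Put
$A=B+\log n\ge1$. We shall approximate $\varphi-\varphi^*$ by a member of a
nonrandom class.

\smallskip
{\it Step 1: the functions of time.} The set $J=\{t:S_P(t)\ge1/n\}$ is an
interval $[0,t_0]$, and $P(Y\notin J)\le1/n$. On $J$ we have
$S_{Q_s}\ge n^{-2}$, so Lemma \ref{fixed}(ii) gives
\[
e^{-B}n^{-4}/2\le\mu^*\le e^B,\qquad\Lambda^*\le2e^Bn^4 .
\]
Let $J'=\{t\in J:\Lambda^*(t)\ge e^{-B-2M}/n\}$. Both $\log\mu^*$ on $J$ and
$\log\Lambda^*$ on $J'$ vary by at most $6A+2M$. Define
\[
\alpha=1_J\log(\mu/\mu^*),\qquad\beta=1_{J'}\log(\Lambda/\Lambda^*).
\]
By Lemma \ref{fixed}(iii), these are bounded by $M$, and Lemma
\ref{variation} applies to both. Use its first bound if $M\le1$ and its second
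if $M>1$, and add $2M$ for the endpoints. This shows that
$\alpha,\beta\in M\mathscr V(60A)$.

\smallskip
{\it Step 2: a Lipschitz parametrization.} For $|y|\le2M$ let
\[
\Gamma(x,y)=\int_0^y\min(e^{x+w},1)\,dw,
\]
so that $\Psi_c(ce^{x+y})-\Psi_c(ce^x)=c\,\Gamma(x,y)$. Clearly $\Gamma$ is
$1$-Lipschitz in $y$. Put $\bar M=M\vee1$ and
$\rho=\min(e^{x/\bar M-2},1)$. Since $\Gamma(x,y)=y$ for $x\ge2\bar M$, we can
write $\Gamma(x,y)=\bar\Gamma(\rho,y)$. For $x<2\bar M$,
\begin{align*}
|\partial_x\Gamma|&=|\min(e^{x+y},1)-\min(e^x,1)|\\
&\le\min(2M,1)\min(e^{x+2\bar M},1)\le\min(2M,1)\,e^4\rho,
\end{align*}
where we used $\min(e^z,1)\le e^{z/\bar M}$. As $d\rho/dx=\rho/\bar M$, the
function $\bar\Gamma$ is $2e^4M$-Lipschitz in $\rho\in[0,1]$.

Now take $x=f^*(X)+\log\Lambda^*(Y\wedge t_0)-\log c$. The corresponding
$\rho(Z)$ belongs to $\mathscr U(f^\circ)$, where
$f^\circ=\{f^*-\log(c/\kappa)\}/\bar M$ is nonrandom and bounded by $B+1$. Set
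\begin{equation}\label{g}
g=\Delta\{\alpha(Y)-h(X)\}+c\,\bar\Gamma\{\rho(Z),\,h(X)+\beta(Y)\}.
\end{equation}
If $Y\in J'$, then $g=\varphi-\varphi^*$. If $Y\in J\setminus J'$, then
\[
|g-(\varphi-\varphi^*)|
=|\Psi_c(e^{f^*+h}\Lambda^*)-\Psi_c(e^{f^*+h}\Lambda)|\le M/n
\]
by (\ref{psi}), because both arguments are at most $1/n$. If $Y\notin J$, we
use that $g$ and $\varphi-\varphi^*$ are each bounded by $3\kappa M$.

\smallskip
{\it Step 3: contraction.} Let $\mathscr G$ consist of all functions
(\ref{g}) with $h\in\mathscr H$, $\alpha,\beta\in M\mathscr V(60A)$ and
$\rho\in\mathscr U(f^\circ)$. This class is nonrandom. By Steps 1 and 2, the
supremum in the theorem is at most
\[
\Xi=\sup_{g\in\mathscr G}|(P_n-P)g|+6\kappa M\,P_n(Y\notin J)+C\kappa M/n .
\]
The expression (\ref{g}) is $C\kappa$-Lipschitz in each of $h,\alpha,\beta$
and $C\kappa M$-Lipschitz in $\rho$. It vanishes when all four are zero. By
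(T1), (T2) and Lemma \ref{classes},
\[
E\,\Xi\le C\kappa\{\Rad(\mathscr H)+M\sqrt{A/n}\}.
\]
Changing one observation changes $\Xi$ by at most $12\kappa M/n$, so (T1)
completes the proof.
\end{proof}

\subsection{Oracle inequalities for the lasso}

We first compare the two population risks.

\begin{lem}\label{gap}
Under Assumption A and Condition I, $0\le l(f_\theta)-l^\kappa(f_\theta)\le
1/n$ for all $\theta\in\mathscr N$.
\end{lem}

\begin{proof}
Inequality (\ref{convex}) at $f$ and Lemma \ref{fixed}(iv) give
\begin{equation}\label{gapQ}
0\le\ell(f;Q)-\ell^\kappa(f;Q)\le Q[\{r(f,Q)-c\}_+(f-v_{f,Q})].
\end{equation}
Take $Q=P$ and $f=f_\theta$. Then $\|f-f^*\|_\infty\le1$, so
$r(f,P)\le e^2r^*$ by (\ref{resid}). In case (i) the right side of
(\ref{gapQ}) vanishes. In case (ii), put $R'=e^2R$. Then
$P\{r(f,P)>x\}\le2e^{-x/R'}$, so $\{r(f,P)-\kappa\}_+$ has $L_2(P)$ norm at
most $2R'e^{-\kappa/(2R')}$. By Lemma \ref{fixed}(ii), $f-v_{f,P}$ has
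$L_2(P)$ norm at most $2(B+1)+\sqrt2\le2(B+2)$. The product of these bounds is
at most $1/n$ by the choice of $\kappa$.
\end{proof}

\begin{thm}\label{oracle}
Suppose Assumptions A--C hold. If $L=l$, suppose also Condition I. Let
$\hat\theta_n$ be computed from a sample in which at most $o$ observations
have been replaced. There is an absolute constant $C_1$ such that, if $q>0$
and
\[
\lambda_n\ge\frac{C_1\kappa K_m}{\delta}
\Big\{\sqrt{\frac{\log(2mn)+B+q}{n}}+\frac on\Big\},
\]
then with probability at least $1-e^{-q}$ every minimizer $\hat\theta_n$
satisfies
\[
\mathcal E(f_{\hat\theta_n})\le\frac{1+\delta}{1-\delta}\,\epsilon_n^*,\qquad
I(\hat\theta_n-\theta^*)\le\frac{4\epsilon_n^*}{\lambda_n}.
\]
\end{thm}

\begin{proof}
Given Theorem \ref{contraction}, we can use the convexity argument of van de
Geer (2008). The class $\mathscr H=\{f_\theta:I(\theta)\le M^*\}$ is bounded by
$K_mM^*$, and $\Rad(\mathscr H)\le K_mM^*\sqrt{2\log(2m)/n}$. So, for $C_1$
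large enough, with probability at least $1-e^{-q}$,
\[
\sup_{\theta\in\mathscr N}|W(f_\theta)-W(f^*)|
\le\delta\lambda_nM^*/4=\delta\epsilon_n^* .
\]
Work on this event. Let $\theta\in\mathscr N$ have a penalized criterion no
larger than that of $\theta^*$, and put $b=\theta-\theta^*$. We have
$I(\theta^*)-I(\theta)\le2I_1(b)-I(b)$. Using Lemma \ref{gap} when $L=l$,
\[
\mathcal E(f_\theta)+\lambda_nI(b)\le
\mathcal E(f^*)+2\lambda_nI_1(b)+\delta\epsilon_n^*+1/n .
\]
If $I(b)>4I_1(b)$, then $2\lambda_nI_1(b)\le\lambda_nI(b)/2$. Otherwise
Assumptions B and C give
\begin{align*}
2\lambda_nI_1(b)&\le2\lambda_n\sqrt D\,(\|f_\theta-\bar f\|+\|f^*-\bar f\|)\\
&\le\delta\mathcal E(f_\theta)+\delta\mathcal E(f^*)
+2\delta H(2\lambda_n\sqrt D/\delta).
\end{align*}
In both cases,
\begin{equation}\label{basic}
(1-\delta)\mathcal E(f_\theta)+\lambda_nI(b)/2\le(1+\delta)\epsilon_n^* .
\end{equation}
In particular $I(b)<M^*$. If $\hat\theta_n$ were outside $\mathscr N$, the
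segment from $\theta^*$ to $\hat\theta_n$ would contain a point with
$I(b)=M^*$. By convexity of the criterion, (\ref{basic}) would apply to that
point, a contradiction. Hence $\hat\theta_n\in\mathscr N$, and (\ref{basic})
gives both claims.
\end{proof}

For $G(x)=x^2/C_0$, the middle term of $\epsilon_n^*$ is
$2C_0D\lambda_n^2/\delta$. This is the usual fast rate when $D$ is
proportional to the number of nonzero coefficients of $\theta^*$.

\begin{cor}\label{ordinary}
Let $o=0$, and let $\tilde\theta_n$ minimize the ordinary criterion
$l_n(f_\theta)+\lambda_nI(\theta)$ over $\Theta$.
\begin{itemize}
\item[(a)] If all fitted martingale residuals
$\Delta_i-r(f_{\tilde\theta_n},P_n)(Z_i)$ are at least $-\kappa$, then
$\tilde\theta_n$ also minimizes the Huberized criterion. It then satisfies
the bounds of Theorem \ref{oracle}, under the hypotheses and on the event of
that theorem.
\item[(b)] Suppose the survival time $T$ has hazard $\lambda_0(t)e^{f_0(X)}$
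and is independent of the censoring time given $X$. If
$\|f^*-f_0\|_\infty\le\eta$, then $Pe^{r^*/R}\le2$ for $R=2e^{2\eta}$. If the
hypotheses of Theorem \ref{oracle} hold with $L=l$ and with this $R$ in
Condition I(ii), then $\tilde\theta_n$ satisfies its bounds with probability
at least $1-e^{-q}-n^{-3}$.
\end{itemize}
\end{cor}

\begin{proof}
(a) Write $\tilde f=f_{\tilde\theta_n}$ and $\tilde r=r(\tilde f,P_n)\le c$.
For $\theta\in\Theta$ and $u\ge0$, (\ref{convex}) gives
\[
l_n(f_\theta-u)+\kappa P_nu\ge l_n(\tilde f)
+P_n\{(\tilde r-\Delta)(f_\theta-\tilde f)\}+P_n\{(c-\tilde r)u\}.
\]
The last term is nonnegative. By first-order optimality of $\tilde\theta_n$,
the middle term is at least $\lambda_n\{I(\tilde\theta_n)-I(\theta)\}$. Since
$l_n(\tilde f)\ge l_n^\kappa(\tilde f)$, the claim follows.

(b) Here $dF_P(t)=\mu(t;f_0,P)\lambda_0(t)\,dt$. Hence
$r(f_0,P)=e^{f_0(X)}\int_0^Y\lambda_0$, which is stochastically dominated by a
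standard exponential variable. The first claim follows from (\ref{resid}).

Fix a subject $j$, and let $t_1<t_2<\cdots$ be the observed failure times.
Given the covariates, $t_k$ and the history before $t_k$, subject $j$ fails at
$t_k$ with probability
\[
p_k=1(Y_j\ge t_k)e^{f_0(X_j)}/\{n\mu(t_k;f_0,P_n)\}.
\]
Since $(1-p)e^p\le1$, the sequence
$1(j\text{ is not seen to fail by }t_k)\,e^{p_1+\dots+p_k}$, stopped at the
last failure, is a supermartingale. As $r(f_0,P_n)(Z_j)=\sum_kp_k$, the
maximal inequality shows that this residual exceeds $1+x$ with probability at
most $e^{-x}$.

Thus with probability at least $1-n^{-3}$ all these residuals are at most
$1+4\log n\le\kappa e^{-2\eta-2}$. By (\ref{resid}) and (\ref{gapQ}), we then
have $l_n(f_\theta)=l_n^\kappa(f_\theta)$ on $\mathscr N$. The proof of
Theorem \ref{oracle} uses only the convexity of the criterion and its values
on $\mathscr N$, so it applies to $\tilde\theta_n$.
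\end{proof}

For an exactly specified sparse model, Huang et al.\ (2013) allow a smaller
tuning parameter, without $\kappa$ or $B$. The gain here is under
misspecification and for the population risk.

The function $G$ and the constant $D$ belong to the population problem, and we
make no general claim about their size. They need not be exponential in $B$.
For example, let $X$ be uniform on $[-1,1]^m$ with coordinates
$\psi_k(X)$, and take the hazard $e^{B\psi_1(X)}$, $B\ge1$, with no censoring.
For $\|h\|_\infty\le1$,
\[
l(B\psi_1+h)-l(B\psi_1)=E\{\log E(e^h\mid T)-E(h\mid T)\}
\ge\tfrac12e^{-2}E\,\mathrm{Var}(h\mid T).
\]
Given $T$, the coordinates are independent and all but the first are uniform.
Also $B\psi_1(X)+\log T$ has the law of the logarithm of a standard
exponential variable, restricted to an interval of length $2B$. The mean of
its conditional variance is positive, is continuous in $B$, and has a positive
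limit as $B\to\infty$. So with the $L_2(P)$ norm we may take
$G(x)=x^2/(CB^2)$ and $D=1$. For fixed $\delta$, the excess risk is
$O(B^2\lambda_n^2)$ as soon as $B^2\lambda_n$ is small.

\subsection{Prediction without margin or residual conditions}

From now on $o=0$. The risk $l$ extends to time-varying predictors $g(t,x)$ by
\[
l(g)=P[\Delta\{\log\mu(Y;g)-g(Y,X)\}],\qquad
\mu(t;g)=P\{1(Y\ge t)e^{g(t,X)}\}.
\]
Let $\hat\Lambda_f=\Lambda_{f,P_n}$ be the Breslow estimator computed with the
optimal offsets. We correct $f$ to
\[
\hat g_f(t,x)=f(x)+\log\chi\{e^{f(x)}\hat\Lambda_f(t)\},\qquad
\chi(y)=\begin{cases}(1+e^{y-\kappa-1}/\kappa)^{-1},&y\le\kappa+1,\\
\kappa/y,&y>\kappa+1.\end{cases}
\]
The correction is negligible until the fitted cumulative hazard approaches
$\kappa$. It lowers the score only of subjects who have far outlived their
prediction.

The function $\chi$ is continuous and decreasing, and
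$\chi(y)\le\min(1,\kappa/y)=\Psi_\kappa'(y)$. Differentiation shows that
$\int_0^y\chi-\log\chi(y)=\Psi_{\kappa+1}(y)-\log\chi(0)$. Therefore
\begin{equation}\label{chi}
\int_0^y\chi-\Delta\log\chi(y)\le\Psi_c(y)+e^{-\kappa}.
\end{equation}
We also need to move a baseline hazard from one distribution of failure times
to another.

\begin{lem}\label{transport}
Let $F,F'$ be sub-distribution functions on $[0,\infty)$ with
$\sup|F-F'|\le d$. Let $-B\le a\le A$ hold $F$-almost everywhere, where
$0\le B\le A$. There is a bounded function $a'$ such that, for all $t$,
\[
\int_{[0,t]}e^{a'}dF'\le\int_{[0,t]}e^a\,dF+de^{-B},\qquad
\int a'\,dF'\ge\int a\,dF-3dA .
\]
\end{lem}

\begin{proof}
Put $\bar a(y)=a(F^{-1}(y))$ for $0<y<F(\infty)$, and $\bar a(y)=-B$
otherwise. Under Lebesgue measure on $(0,F'(\infty))$, let $e^{a'(t)}$ be the
conditional mean of $e^{\bar a(y-d)}$ given $(F')^{-1}(y)=t$. Then
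\[
\int_{[0,t]}e^{a'}dF'=\int_{-d}^{F'(t)-d}e^{\bar a}
\le de^{-B}+\int_0^{F(t)}e^{\bar a},
\]
which is the first claim. By Jensen's inequality,
$\int a'\,dF'\ge\int_{-d}^{F'(\infty)-d}\bar a$. The two limits differ from
$0$ and $F(\infty)$ by at most $d$ and $2d$, which gives the second.
\end{proof}

\begin{thm}\label{predict}
Let $\mathscr F$ be any class of functions bounded by $B$. For every $P$ and
$q>0$, with probability at least $1-e^{-q}$, all $f\in\mathscr F$ satisfy
\begin{equation}\label{two}
l(\hat g_f)\le l_n^\kappa(f)+\omega+e^{-\kappa},\qquad
l_n^\kappa(f)\le l(f)+\omega,
\end{equation}
where $\omega=C\kappa\{\Rad(\mathscr F)+(B+\log n)\sqrt{(1+q)/n}\}$. On this
event, any minimizer $\hat f$ of $l_n^\kappa$ over $\mathscr F$ satisfies
\[
l(\hat g_{\hat f})\le\inf_{f\in\mathscr F}l(f)+2\omega+e^{-\kappa}.
\]
\end{thm}

\begin{proof}
Put $F=F_P$, $F_n=F_{P_n}$, $d=\sup|F_n-F|$ and $A=B+2\log n+1$. Define
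\[
\xi_{f,\Lambda}=\Psi_c\{e^{f(X)}\Lambda(Y)\}-\Delta\{f(X)+1\}.
\]
By (\ref{resid}), (\ref{phi}) and Lemma \ref{fixed}(iv),
\begin{equation}\label{value}
\ell^\kappa(f;Q)=Q\,\xi_{f,\Lambda_{f,Q}}+\int\log\mu_{f,Q}\,dF_Q .
\end{equation}
Let $\Xi=\sup|(P_n-P)\xi_{f,\Lambda}|+4dA$, with the supremum taken over
$f\in\mathscr F$ and nondecreasing $\Lambda$ with values in $[0,e^A]$.
Replacing $\Lambda$ by $\Lambda\vee e^{-A}$ changes $\xi$ by at most $1/n$.
After this replacement, $\log\Lambda\in A\mathscr V(2)$. The function $\xi$ is
bounded by $C\kappa A$ and is $C\kappa$-Lipschitz in $f$ and in $\log\Lambda$.
By (T1), (T2) and Lemma \ref{classes}(a), which also gives
$E\,d\le C/\sqrt n$, we have $\Xi+2/n\le\omega$ with probability at least
$1-e^{-q}$. The rest of the proof is deterministic.

For the first inequality, let $a=-\log\mu_{f,P_n}$. By Lemma \ref{fixed}(ii),
it lies in $[-B,A]$ at the observed times. Use Lemma \ref{transport} to move
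$a$ from $F_n$ to $F$, and put $\Lambda'(t)=\int_{[0,t]}e^{a'}dF$. The
inequality $\log\mu\le e^{a'}\mu-a'-1$ gives
\[
l(\hat g_f)\le P\Big[\int_{[0,Y]}e^{\hat g_f(t,X)}\,d\Lambda'(t)
-\Delta\{\hat g_f(Y,X)+1\}\Big]-\int a'\,dF .
\]
We have $e^f\hat\Lambda_f\ge(e^f\Lambda'-d)_+$. As $\chi$ is decreasing and
$\Lambda'$ is right-continuous, the inner integral is at most
\[
\int_0^{e^f\Lambda'(Y)}\chi\{(y-d)_+\}\,dy
\le d+\int_0^{e^f\hat\Lambda_f(Y)}\chi .
\]
By (\ref{chi}), Lemma \ref{transport} and (\ref{value}),
\[
l(\hat g_f)\le P\xi_{f,\hat\Lambda_f}-\int a\,dF_n+4dA+e^{-\kappa}
\le l_n^\kappa(f)+\Xi+e^{-\kappa}.
\]

For the second inequality, let $a=\min(-\log\mu_{f,P},A)$ and
$\Lambda^\circ(t)=\int_{[0,t]}e^a\,dF$. By Lemma \ref{fixed}(ii), the
truncation lowers $\int a\,dF$ by at most $2P\log^+[1/\{nS_P(Y)\}]\le2/n$.
Since $\Lambda^\circ\le\Lambda_{f,P}$, (\ref{value}) gives
\[
P\xi_{f,\Lambda^\circ}-\int a\,dF\le l^\kappa(f)+2/n\le l(f)+2/n .
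\]
Now move $a$ from $F$ to $F_n$, and put $\Lambda'(t)=\int_{[0,t]}e^{a'}dF_n$.
In the definition of $l_n^\kappa(f)$ take $v=\min[f,\log\{c/\Lambda'(Y)\}]$,
and use $\log\mu\le e^{a'}\mu-a'-1$ again. Since $\Psi_c$ is increasing and
$1$-Lipschitz,
\[
l_n^\kappa(f)\le P_n\xi_{f,\Lambda'}-\int a'\,dF_n
\le P_n\xi_{f,\Lambda^\circ}-\int a\,dF+4dA\le l(f)+\Xi+2/n .
\]
This proves (\ref{two}), and the last claim follows.
\end{proof}

For the lasso we obtain an oracle inequality whose tuning does not depend on
the oracle.

\begin{cor}\label{slow}
Suppose Assumption A holds and $\Theta=\mathbf R^m$. There is an absolute
constant $C_2$ such that, if $q>0$ and
$\lambda_n\ge C_2\kappa K_m\sqrt{\{\log(2mn)+q\}/n}$, then for every $P$, with
probability at least $1-2e^{-q}$, the fit $\hat f=f_{\hat\theta_n}$ satisfies
\[
l(\hat g_{\hat f})\le\inf_{\theta\in\mathbf R^m}
\{l(f_\theta)+2\lambda_nI(\theta)\}+\lambda_n\log n+e^{-\kappa}.
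\]
\end{cor}

\begin{proof}
Since $l_n^\kappa\ge-\log n$ and $l_n^\kappa(0)\le0$, we have
$\lambda_nI(\hat\theta_n)\le\log n$, and so $K_mI(\hat\theta_n)\le n$. Apply
Theorem \ref{predict}, with $q+\log n$ in place of $q$, to the classes
$\{f_\theta:K_mI(\theta)\le2^j\}$, $0\le j\le\lceil\log_2n\rceil$. There are
at most $n$ of them. With probability at least $1-e^{-q}$, the smallest class
containing $\hat f$ gives
\[
l(\hat g_{\hat f})\le l_n^\kappa(\hat f)
+\tfrac12\lambda_n\{I(\hat\theta_n)+\log n\}+e^{-\kappa}.
\]
For a fixed $\theta$, the same theorem applied to $\{f_\theta\}$ gives
$l_n^\kappa(f_\theta)\le l(f_\theta)+\frac12\lambda_n\{I(\theta)+\log n\}$
with probability at least $1-e^{-q}$. Combine the two bounds with the
definition of $\hat\theta_n$, and let $\theta$ approach the nonrandom infimum.
\end{proof}

\subsection{The need for a modification}

Finally we show that Theorems \ref{contraction} and \ref{predict} fail for the
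ordinary partial likelihood. The example has one covariate and $\pi\ge1/2$.

\begin{thm}\label{lower}
Let $\mathscr X=[-1,1]$, $B\ge30(\log n+3)$ and
$\mathscr F=\{x\mapsto\theta x:|\theta|\le B\}$. Let $\hat f$ be any estimator
whose values are bounded measurable functions of $x$ alone. There is a law $P$
with $Y\le1$ and $P(Y=1)\ge1/2$ under which
\[
l(\hat f)\ge\inf_{f\in\mathscr F}l(f)+1/3
\]
with probability at least $1/4$.
\end{thm}

\begin{proof}
For $p\in\{0,1/n\}$, let $P^{(p)}$ be the following mixture. With probability
$1/2$, $Z=(-1,1,0)$. With probability $(1-p)/2$, $X$ is uniform on $[0,1]$,
$Y=1-X$ and $\Delta=1$. With probability $p/2$, $X$ is uniform on $[0,1]$,
$Y=1$ and $\Delta=0$. The two laws of the sample are within total variation
distance $1/2$.

Given $f$, put $V(x)=\int_0^xe^f$. Under $P^{(p)}$ its risk is
$\frac12(1-p)\{L_p(f)-\log2\}$, where
\[
L_p(f)=\int_0^1\log\frac{e^{f(-1)}+(1-p)V(x)+pV(1)}{V'(x)}\,dx .
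\]
Let
\[
w(f)=\int_0^1\log\frac{V(1)}{V(x)}\,dx=\int_0^1\frac{xV'(x)}{V(x)}\,dx .
\]
Jensen's inequality gives $\int_0^1\log(V/V')\ge-1-\log w(f)$. Using also
$w-\log w\ge w/2$, we obtain
\[
L_0(f)\ge-1-\log w(f),\qquad L_{1/n}(f)\ge w(f)/2-1-\log n .
\]
On the other hand, $L_0(x\mapsto Bx)\le\log(2/B)$ and $L_{1/n}(0)\le\log2$.

If $w(f)\le B/15$, then $L_0(f)$ exceeds its infimum over $\mathscr F$ by at
least $\log(15/2)-1>1$. If $w(f)>B/15$, then $L_{1/n}(f)$ exceeds its infimum
by at least $2-\log2>1$. In either case the excess risk is at least $1/3$,
because $n\ge3$. By the total variation bound, the probability of
$\{w(\hat f)\le B/15\}$ under $P^{(0)}$ and that of its complement under
$P^{(1/n)}$ add up to at least $1/2$.
\end{proof}

Take $B=30(\log n+3)$, $\kappa=4\log n$ and $q$ fixed. The remainder in
Theorem \ref{predict} is then $O(\log^2n/\sqrt n)$, while every time-constant
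predictor has excess risk at least $1/3$ with probability at least $1/4$ under
some law. In particular, Theorem \ref{contraction} cannot hold for $l_n-l$
with $\kappa$ replaced by a polynomial in $M$ and $\log n$. Applied with
$f^*=0$ and $\mathscr H=\mathscr F$, such a bound would make the excess risk
of the maximum partial likelihood estimator tend to zero in probability,
uniformly in $P$.

\end{document}
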